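# A short proof of ReLU network expression rates for two-scale elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Hoang and Schwab on the approximation of two-scale elliptic solutions by deep ReLU neural networks (DNNs). The network computes the fractional part of $x/\varepsilon$ once and then adds up affine functions supported on boxes. Neither products nor trigonometric functions are emulated. At accuracy $\delta$, the corrector network has depth $O(|\log\varepsilon|)$ and size $O(\delta^{-d}+|\log\varepsilon|)$, which improves the original bounds.

## 1. Introduction

If a diffusion coefficient oscillates on a scale $\varepsilon$, so does the gradient of the solution $u^\varepsilon$. A uniform mesh needs of order $\varepsilon^{-d}$ cells to resolve these oscillations. A deep network can reproduce them at a cost logarithmic in $\varepsilon$. This note gives a direct explanation of that fact.

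### 1.1. Previous Results

Let $u_0$ be the homogenized solution and $u_1$ the first corrector. The main result of Hoang and Schwab [8, Theorem 4.3] assumes

$$u_0\in H^2(D),\qquad u_1\in H^1(D;H^p_\#(Y)),\qquad p\ge 2+d/2. \tag{1.1}$$

For $0<\delta,\varepsilon\le 1/2$, it provides a network $\tilde u_0$ of depth at most $cd$ and size at most $c\delta^{-d}$, and a network $\Phi$ of depth and size

$$L\le c\big(d+(\log\delta)^2+|\log\varepsilon|\big),\qquad M\le c\big(\delta^{-d}+\delta^{-2/(2p-2-d)}(d+|\log\varepsilon|)\big), \tag{1.2}$$

such that

$$\|\nabla u^\varepsilon-\nabla\tilde u_0-\Phi\|_{L^2(D)}\le c(\delta+\varepsilon^{1/2}). \tag{1.3}$$

Their proof is the only one we know. It takes the term $\varepsilon^{1/2}$ from the classical corrector estimate and emulates the Fourier series of $\nabla_yu_1$ term by term. It imports four further results: networks for multiplication, networks for sine and cosine, emulation of finite elements on locally convex meshes, and a stable quasi-interpolant. A truncation level and three mode-dependent tolerances are then balanced.

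General network rates for mixed smoothness [10, 14] do not apply directly. They require mixed derivatives across all coordinates, and an $L^2(D\times Y)$ error bound does not control the restriction to $y=x/\varepsilon$.

### 1.2. Contributions

Our proof uses none of the four imported results. It needs a switch made of two neurons, Poincaré's inequality, Sobolev extension and embedding, and two geometric series. It replaces (1.2) by

$$L\le c|\log\varepsilon|,\qquad M\le c(\delta^{-d}+|\log\varepsilon|). \tag{1.4}$$

It also covers the endpoint $p=2+d/2$, whereas the final size count in [8] is carried out for $p>2+d/2$.

The simplification comes from making the corrector *piecewise constant in the slow variable first*. The fast variable then only has to be approximated in $L^2(Y)$. Moreover, the only products left are products with indicator functions, and the switch performs these.

The individual devices have precedents. Sparse tensor approximation was applied to homogenization in [7], and unequal refinement of the two factors is analyzed in [6]. Binary digit extraction appears in [2, 9], ReLU cutoffs to boxes in [11], and composition with a periodic network in [4, 5]. The hat function formula is from [15, Section 4.2], and local averaging of nodal values goes back to Clément [3].

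### 1.3. Structure of this paper

Section 2 states the homogenization problem, Section 3 builds the network, and Section 4 proves the theorem. Section 5 contains two supplements on the corrector estimate, which [8] quotes: a proof of it, and an example showing that it requires some regularity of the coefficient.

The subscript $\#$ indicates periodicity. Constants $c$ may depend on $d$, $p$, $D$ and the data, but not on $\delta$, $\varepsilon$ or any discretization parameter.

## 2. The Two-scale Elliptic Problem

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and $Y=(0,1)^d$. Let $a(x,y)$ be a continuous, symmetric, uniformly positive definite matrix function on $\overline D\times\mathbb R^d$ that is $Y$-periodic in $y$. For a function $w$ of both variables, write

$$[w](x):=w(x,x/\varepsilon).$$

Given $f\in H^{-1}(D)$, let $u^\varepsilon\in H^1_0(D)$ solve $-\operatorname{div}([a]\nabla u^\varepsilon)=f$. The functions $u_0\in H^1_0(D)$ and $u_1\in L^2(D;H^1_\#(Y))$ solve the cell equation and the homogenized equation (see [1]):

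$$\operatorname{div}_yF=0,\qquad -\operatorname{div}\bar F=f,\qquad\text{where } F:=a(\nabla u_0+\nabla_yu_1),\quad \bar F:=\int_YF\,dy. \tag{2.1}$$

Assume (1.1). Extend $u_0$ and $u_1$ to $x\in\mathbb R^d$ with the same regularity and compact support. For $u_1$, apply a scalar extension operator to its coordinates in an orthonormal basis of $H^p_\#(Y)$. Scalar $L^2$ inequalities, such as Poincaré's, carry over to Hilbert-valued functions in the same way. Put

$$X:=H^{p-1}_\#(Y)^d,\qquad g:=\nabla_yu_1\in H^1(\mathbb R^d;X).$$

Since $p-1\ge 1+d/2$, the space $X$ embeds in both $H^{3/2}_\#$ and $C_\#$. In particular,

$$\|[w]\|_{L^2(D)}\le\|w\|_{L^2(D;C_\#)}\le c\|w\|_{L^2(D;X)}. \tag{2.2}$$

The homogenization error, which does not involve networks, is

$$E(\varepsilon):=\|\nabla u^\varepsilon-\nabla u_0-[g]\|_{L^2(D)}.$$

**Proposition 2.1.** *Assume (1.1), and let $a$ be Lipschitz in $x$, uniformly in $y$. Then*

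$$E(\varepsilon)\le c\varepsilon^{1/2}. \tag{2.3}$$

This classical estimate is proved in Section 5.1.

**Remark 2.2.** Estimate (2.3) is the input [8, (2.7)]. The coefficient regularity behind it is not repeated in the statement of [8, Theorem 4.3], but the coefficient is taken to be Lipschitz in [8, Section 1.2] and $C^1$ in $x$ in [8, Remark 4.4]. Some such condition is necessary: Section 5.2 shows that (1.3) can fail if $a$ is merely continuous. Theorem 4.3 keeps $E(\varepsilon)$ explicit, so it gives (1.3) in every case where (2.3) holds.

## 3. Deep ReLU networks

Let $\sigma(t)=\max\{t,0\}$. A network of depth $L$ is a map $W_L\circ\sigma\circ\cdots\circ\sigma\circ W_1$ with affine maps $W_l$. Its size $M$ is the number of nonzero weights and biases. As in [8], their magnitudes are unrestricted. Values can be carried through a layer by $t=\sigma(t)-\sigma(-t)$.

A *patch* is a function $\mathbf 1_B\,\ell$, where $B\subset\mathbb R^{2d}$ is a closed axis-parallel box and $\ell:\mathbb R^{2d}\to\mathbb R^d$ is affine. We write $\{\cdot\}$ for the componentwise fractional part.

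**Lemma 3.1.** *Let $S$ be a sum of $N$ patches and $0<\varepsilon\le1/2$. Then $x\mapsto S(x,\{x/\varepsilon\})$ is a limit in $L^2(D)$ of networks with $L\le c|\log\varepsilon|$ and $M\le c(N+|\log\varepsilon|)$, where $c$ depends only on $D$.*

*Proof.* For $\lambda>0$ and $r\ge0$, define the switch

$$G_\lambda(t,r):=\sigma(t-\lambda r)-\sigma(-t-\lambda r).$$

It equals $t$ if $r=0$, vanishes if $\lambda r\ge|t|$, and always lies between $0$ and $t$.

Choose an integer $0\le n\le c|\log\varepsilon|$ with $D\subset(-2^n\varepsilon,2^n\varepsilon)^d$. For each coordinate, start from $t=x_i/\varepsilon+2^n\in[0,2^{n+1})$ and perform the steps

$$t\leftarrow t-G_\lambda\big(2^j,\sigma(2^j-t)\big),\qquad j=n,n-1,\dots,0.$$

For fixed $t$ and large $\lambda$, step $j$ subtracts $2^j$ if $t\ge2^j$ and does nothing otherwise. Hence, for each fixed $x$, the resulting vector $y_\lambda(x)$ equals $\{x/\varepsilon\}$ for all large $\lambda$.

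For $B=\prod_i[\alpha_i,\beta_i]$, the function $r_B(z):=\sum_i\big(\sigma(\alpha_i-z_i)+\sigma(z_i-\beta_i)\big)$ vanishes exactly on $B$. Writing $S=\sum_\nu\mathbf 1_{B_\nu}\ell_\nu$, set

$$\Phi_\lambda(x):=\sum_{\nu=1}^NG_\lambda\big(\ell_\nu(z),r_{B_\nu}(z)\big),\qquad z=(x,y_\lambda(x)),$$

with $G_\lambda$ acting componentwise. For each $x\in D$, this equals $S(x,\{x/\varepsilon\})$ for all large $\lambda$. Both $y_\lambda$ and $\Phi_\lambda$ are bounded on $D$ uniformly in $\lambda$, so dominated convergence applies.

The network consists of $n+1$ successive blocks followed by $N$ parallel blocks. Each block has two hidden layers of width $O(d)$. This gives the bounds on $L$ and $M$, independently of $\lambda$. $\square$

## 4. Expression rates for the two-scale solution

Let $Q$ be a cube of side $h$ and $v\in H^2(Q)$. Choose the affine function $\ell$ for which $v-\ell$ and $\nabla(v-\ell)$ have mean zero. Two applications of Poincaré's inequality give

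$$\|v-\ell\|_{L^2(Q)}+h\|\nabla(v-\ell)\|_{L^2(Q)}\le ch^2\|\nabla^2v\|_{L^2(Q)}. \tag{4.1}$$

We use this once for $u_0$ and once in the fast variable.

**Lemma 4.1.** *For $0<\delta\le1/2$ there is a network $\tilde u_0$ with $L\le cd$, $M\le c\delta^{-d}$ and $\|\nabla(u_0-\tilde u_0)\|_{L^2(D)}\le c\delta$.*

*Proof.* Put $x_0:=0$. The hyperplanes $x_i-x_j\in\mathbb Z$, $0\le i<j\le d$, cut out the standard triangulation of $\mathbb R^d$ with vertex set $\mathbb Z^d$. The function

$$\phi(x):=\sigma\Big(1-\max_{0\le i\le d}x_i+\min_{0\le i\le d}x_i\Big)$$

is affine on each simplex, equals $1$ at the origin, and vanishes at all other vertices. It is a fixed network of depth $O(d)$, because $\max\{s,t\}=s+\sigma(t-s)$.

Let $Iv(x):=\sum_{k\in\mathbb Z^d}v_k\,\phi(x/\delta-k)$, where $v_k$ is the mean of $v$ on the cube of side $\delta$ centered at $\delta k$. Then $I$ reproduces affine functions. If $Q=\delta(k+Y)$ and $Q^*$ is the concentric cube of side $2\delta$, then $\|\nabla Iv\|_{L^2(Q)}\le c\delta^{-1}\|v\|_{L^2(Q^*)}$. Take $v=u_0-\ell$, with $\ell$ from (4.1) on $Q^*$, to obtain

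$$\|\nabla(u_0-Iu_0)\|_{L^2(Q)}\le c\delta\|\nabla^2u_0\|_{L^2(Q^*)}.$$

Square and sum over $Q$. The network $\tilde u_0$ consists of the $O(\delta^{-d})$ terms of $Iu_0$ whose supports meet $D$. $\square$

Divide $Y$ into $m^d$ equal cubes. Let $P_m$ be the $L^2(Y)$-orthogonal projection onto vector fields that are affine on each cube, with no continuity imposed. We extend these fields periodically.

**Lemma 4.2.** *For $v\in X$ and every axis-parallel cube $Q$ of side at least $\varepsilon$,*

$$\|(v-P_mv)(\cdot/\varepsilon)\|_{L^2(Q)}\le c\,m^{-3/2}|Q|^{1/2}\|v\|_X.$$

*Proof.* Enlarge $Q$ until its side is a multiple of $\varepsilon$, which at most doubles the side. By periodicity, the left-hand side is at most $(2^d|Q|)^{1/2}\|v-P_mv\|_{L^2(Y)}$. Write $v=v'+v''$, where $v'$ contains the Fourier modes $|k|\le m$. By (4.1),

$$\|v-P_mv\|_{L^2(Y)}\le cm^{-2}\|\nabla^2v'\|_{L^2(Y)}+\|v''\|_{L^2(Y)}\le cm^{-3/2}\|v\|_{H^{3/2}_\#}.\qquad\square$$

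**Theorem 4.3.** *Assume (1.1). For all $0<\delta,\varepsilon\le1/2$ there are ReLU networks $\tilde u_0:\mathbb R^d\to\mathbb R$, of depth at most $cd$ and size at most $c\delta^{-d}$, and $\Phi:\mathbb R^d\to\mathbb R^d$, satisfying (1.4) and hence (1.2), such that*

$$\|\nabla u^\varepsilon-\nabla\tilde u_0-\Phi\|_{L^2(D)}\le E(\varepsilon)+c(\delta+\varepsilon).$$

*In particular, (1.3) holds whenever (2.3) does, for example when $a$ is Lipschitz in $x$.*

*Proof.* Take $\tilde u_0$ from Lemma 4.1. It remains to approximate $[g]$ within $c(\delta+\varepsilon)$.

Let $J\ge0$ be the largest integer with $2^{-J}\ge\delta+\varepsilon$. Fix an axis-parallel cube $\Omega\supset D$ of side at least $1$. For $0\le l\le J$, divide $\Omega$ into $2^{dl}$ equal cubes. Their sides are at least $\varepsilon$. Let $g_l$ be obtained by averaging $g$ in $x$ over each of them, and put $\Delta_0:=g_0$ and $\Delta_l:=g_l-g_{l-1}$. Poincaré's inequality gives

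$$\|g-g_l\|_{L^2(\Omega;X)}\le c2^{-l},\qquad\text{hence}\qquad\|\Delta_l\|_{L^2(\Omega;X)}\le c2^{-l}.$$

With the projections acting in $y$, define

$$S:=\sum_{l=0}^JP_{m_l}\Delta_l,\qquad m_l:=\big\lceil2^{3(J-l)/4}\big\rceil.$$

*Error.* We have $g-S=(g-g_J)+\sum_l(\Delta_l-P_{m_l}\Delta_l)$. Apply (2.2) to the first term. On each cube of level $l$, the function $\Delta_l$ is a single element of $X$, so we may apply Lemma 4.2 there and sum the squares. This yields

$$\|[g]-[S]\|_{L^2(D)}\le c2^{-J}+c\sum_{l=0}^Jm_l^{-3/2}2^{-l}\le c2^{-J}\sum_{l=0}^J2^{-(J-l)/8}\le c(\delta+\varepsilon).$$

*Size.* On $\Omega\times Y$, away from the faces of the boxes, $S$ is a sum of $N$ patches, where

$$N=\sum_{l=0}^J2^{dl}m_l^d\le c2^{dJ}\sum_{l=0}^J2^{-d(J-l)/4}\le c\delta^{-d}.$$

The point $(x,\{x/\varepsilon\})$ lies on a face only for a null set of $x$. Lemma 3.1 therefore gives a network $\Phi$ satisfying (1.4) with $\|[S]-\Phi\|_{L^2(D)}\le\delta$. $\square$

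**Remark 4.4.** The same proof works for $p>\max\{2,1+d/2\}$. Replace $3/2$ by $s=\min\{2,p-1\}$, and replace $3/4$ by any number in $(1/s,1)$.

## 5. Conclusion and Further Results

The small scale enters the network only through one computation of $\{x/\varepsilon\}$, so its cost is an additive $O(|\log\varepsilon|)$. The remaining $O(\delta^{-d})$ weights are of the same order as those used for $u_0$ alone. We close with the two supplements on the homogenization error.

### 5.1. Proof of the Corrector Estimate

We prove Proposition 2.1 by the usual energy argument with a boundary cutoff. The averaging over shifts follows the approach of [16]. For more general estimates in the locally periodic setting, see [12].

*Step 1: the oscillating flux.* Let $\Lambda$ be a Lipschitz constant of $a$ in $x$. Extend $a$ to all $x$ by the entrywise formula $\min_{x'\in\overline D}(a_{ij}(x',y)+\Lambda|x-x'|)$. This preserves continuity, periodicity and the Lipschitz bound. Put $q:=F-\bar F$. Since $\nabla u_0+g\in H^1(\mathbb R^d;X)$ has compact support in $x$,

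$$\|q\|_{L^2(\mathbb R^d;C_\#)}\le c,\qquad\|q(\cdot+z,\cdot)-q\|_{L^2(\mathbb R^d;C_\#)}\le c|z|. \tag{5.1}$$

Let $R(v):=\int_D[q]\cdot\nabla v$. We claim that, for $v\in C_c^\infty(D)$,

$$|R(v)|\le c\|v\|_{L^2},\qquad|R(v)|\le c\varepsilon\|v\|_{H^2}. \tag{5.2}$$

For the first bound, mollify $q$ in both variables at radius $\tau$. For small $\tau$, (2.1) gives $\operatorname{div}[q_\tau]=[\operatorname{div}_xq_\tau]$ on the support of $v$. By (5.1), the right-hand side is bounded in $L^2$ uniformly in $\tau$ and $\varepsilon$. Integrate by parts and let $\tau\to0$.

For the second bound, substitute $x+\varepsilon z$ for $x$ and average over $z\in Y$. Since $q$ has mean zero in $y$,

$$R(v)=\int_Y\int_{\mathbb R^d}\Big(q\big(x+\varepsilon z,\tfrac x\varepsilon+z\big)\cdot\nabla v(x+\varepsilon z)-q\big(x,\tfrac x\varepsilon+z\big)\cdot\nabla v(x)\Big)\,dx\,dz.$$

Now use (5.1) and $\|\nabla v(\cdot+\varepsilon z)-\nabla v\|_{L^2}\le c\varepsilon\|v\|_{H^2}$.

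The first bound in (5.2) extends to $H^1_0(D)$ by density. For $v\in H^1_0(D)$ and $0<h\le1$, there is $v_h\in C_c^\infty(D)$ with

$$\|v-v_h\|_{L^2}+h^2\|v_h\|_{H^2}\le ch\|v\|_{H^1}.$$

Indeed, extend $v$ by zero, localize to Lipschitz charts, shift each boundary piece inward by $c_1h$, and mollify at radius $c_2h$, with $0<c_2\ll c_1\ll1$ depending only on $D$. Taking $h=\varepsilon^{1/2}$ and splitting $v=(v-v_h)+v_h$, we obtain

$$|R(v)|\le c\varepsilon^{1/2}\|v\|_{H^1}\qquad(v\in H^1_0(D)). \tag{5.3}$$

*Step 2: the energy estimate.* Let $\theta:=\min\{1,\operatorname{dist}(x,\partial D)/\varepsilon\}$ and $w:=u_0+\varepsilon\theta[u_1]\in H^1_0(D)$. The chain rule, justified by density of smooth functions and (2.2), gives

$$r:=\nabla w-\nabla u_0-[g]=\varepsilon\theta[\nabla_xu_1]+\varepsilon[u_1]\nabla\theta-(1-\theta)[g].$$

The last two terms vanish outside the boundary strip $D_\varepsilon$ of width $\varepsilon$. The standard trace inequality $\|v\|^2_{L^2(D_\varepsilon)}\le c\varepsilon\|v\|^2_{H^1(D)}$, applied to the coordinates of $u_1$, shows that

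$$\|r\|_{L^2(D)}\le c\varepsilon+c\|u_1\|_{L^2(D_\varepsilon;H^p_\#)}\le c\varepsilon^{1/2}.$$

For $e:=u^\varepsilon-w\in H^1_0(D)$, the equation for $u^\varepsilon$ and (2.1) give

$$\int_D[a]\nabla e\cdot\nabla e=-R(e)-\int_D[a]r\cdot\nabla e.$$

Ellipticity and (5.3) imply $\|\nabla e\|_{L^2}\le c\varepsilon^{1/2}$. Thus $E(\varepsilon)=\|\nabla e+r\|_{L^2}\le c\varepsilon^{1/2}$. $\square$

### 5.2. Merely Continuous Coefficients

The following example justifies Remark 2.2 and is not used in the proof of the theorem. It relies on counting affine pieces, as in [13].

**Proposition 5.1.** *There are a continuous coefficient $a$ and a smooth $f$ such that (1.1) holds, but no networks of the sizes stated in Section 1.1 satisfy (1.3) for all $\delta$ and $\varepsilon$.*

*Proof.* On $D=(0,1)^2$, take

$$a=\operatorname{diag}\big(2+b(x_1)\cos2\pi y_2,\ 1\big),\qquad b(t)=\sum_{i\ge1}2^{-i}\cos\omega_it,\qquad\omega_i=2^{18^i}.$$

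Choose $0\ne u_0\in C_c^\infty(D)$ and $f=-2\partial_1^2u_0-\partial_2^2u_0$. Then (2.1) and (1.1) hold with $u_1=0$.

Suppose the networks exist for $\varepsilon=16^{-j}$ and $\delta=4^{-j}$, for all $j\ge1$. They have size $O(16^j)$, and $W:=\partial_1\tilde u_0+\Phi_1$ satisfies $\|W-\partial_1u^\varepsilon\|_{L^2}\le c4^{-j}$. In particular, $\|W\|_{L^2}\le c$. Each nonconstant neuron at most doubles the number of affine pieces along a line. Hence $W$ has at most $K=2^{c16^j}$ affine pieces on each horizontal line.

Put $\psi=\partial_1u_0$ and $\gamma=\cos(2\pi x_2/\varepsilon)$. On one piece $I$, the trivial bound and integration by parts give

$$\Big|\int_IW\psi\cos\omega x_1\,dx_1\Big|\le c\|W\|_{L^\infty(I)}\min\{|I|,\omega^{-1}\}\le c\omega^{-1/2}\|W\|_{L^2(I)}.$$

Sum over the pieces and integrate in $x_2$. For $k=1,2$ and $\omega\ge\omega_j/2$, this yields

$$\Big|\int_DW\psi\gamma^k\cos\omega x_1\Big|\le c(K/\omega)^{1/2}\le c4^{-j}. \tag{5.4}$$

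Test the equation for $u^\varepsilon$ with $\omega_j^{-1}\psi\gamma\sin\omega_jx_1$. Since $(\varepsilon\omega_j)^{-1}\le4^{-j}$, we get

$$\int_D(2+b\gamma)\,W\psi\gamma\cos\omega_jx_1=O(4^{-j}).$$

In the expansion of $b(x_1)\cos\omega_jx_1$, the constant term is $2^{-j-1}$. All other frequencies are at least $\omega_j/2$, and their coefficients sum to at most $1$. By (5.4), it follows that $\int_DW\psi\gamma^2=O(2^{-j})$.

On the other hand, $u^\varepsilon\to u_0$ in $L^2(D)$ by qualitative homogenization [1], and $\gamma^2\rightharpoonup1/2$. Therefore

$$\int_DW\psi\gamma^2=-\int_Du^\varepsilon\gamma^2\,\partial_1\psi+O(4^{-j})\longrightarrow\tfrac12\|\partial_1u_0\|_{L^2}^2>0,$$

a contradiction. $\square$

## References

[1] G. Allaire. Homogenization and two-scale convergence. *SIAM J. Math. Anal.*, 23:1482–1518, 1992.

[2] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 10:2159–2173, 1998.

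[3] Ph. Clément. Approximation by finite element functions using local regularization. *RAIRO Anal. Numér.*, 9:77–84, 1975.

[4] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks. arXiv:1905.02199, 2019.

[5] D. Elbrächter, D. Perekrestenko, P. Grohs, and H. Bölcskei. Deep neural network approximation theory. arXiv:1901.02220, 2019.

[6] M. Griebel and H. Harbrecht. On the construction of sparse tensor product spaces. *Math. Comp.*, 82:975–994, 2013.

[7] V. H. Hoang and Ch. Schwab. High-dimensional finite elements for elliptic problems with multiple scales. *Multiscale Model. Simul.*, 3:168–194, 2004/05.

[8] V. H. Hoang and Ch. Schwab. Deep ReLU neural network expression for elliptic multiscale problems. Research Report 2020-24, Seminar for Applied Mathematics, ETH Zürich, 2020.

[9] S. Liang and R. Srikant. Why deep neural networks for function approximation? In *Proc. ICLR*, 2017.

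[10] H. Montanelli and Q. Du. New error bounds for deep ReLU networks using sparse grids. *SIAM J. Math. Data Sci.*, 1:78–92, 2019.

[11] P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108:296–330, 2018.

[12] N. N. Senik. Homogenization for locally periodic elliptic problems on a domain. arXiv:2006.05856, 2020.

[13] M. Telgarsky. Benefits of depth in neural networks. In *Proc. COLT*, 2016. arXiv:1602.04485.

[14] Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.

[15] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Proc. COLT*, 2018. arXiv:1802.03620.

[16] V. V. Zhikov and S. E. Pastukhova. Operator estimates in homogenization theory. *Russian Math. Surveys*, 71:417–511, 2016.
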